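# Efficiency of the Kernel-based Method for Dating a Small Break in the Mean of Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy can be lost when a break in the mean of functional data is dated by the Gaussian-kernel CUSUM estimator, which is designed for arbitrary distributional breaks, instead of the linear CUSUM estimator. The errors are i.i.d. with a finite second moment, and the break shrinks along a fixed direction in which they have positive variance. The bandwidth comes from the median heuristic, with a unique and positive population median. The two estimators then have the same limiting distribution up to a scale factor, which defines their relative efficiency. We prove that this efficiency exceeds $0.156$ for every such distribution and direction, and that the bound cannot be raised above $1/(2e)\approx0.184$. If the kernel parameter is multiplied by $s\ge7/4$, the least efficiency is exactly $e^{-s}/2$. For Gaussian errors and the usual median heuristic, it is exactly $0.7617\ldots$. No comparable guarantee holds for breaks in the covariance. We also show that the equal-covariance condition in the existing theory of the kernel estimator holds only for distributions on at most two points. Our limit theorem does not use it.

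***Keywords—*** Asymptotic relative efficiency; Change point analysis; Hodges–Lehmann bound; Mean embedding; Median heuristic

## 1 Introduction

This article compares two ways of dating a structural break in a sequence of random functions. For a break in the mean, Berkes et al. (2009) and Aue et al. (2009) applied the cumulative sum (CUSUM) statistic to principal component scores. Aue et al. (2018) applied it to the curves themselves. Methods for a break in the whole distribution include those of Dümbgen (1991), Arlot et al. (2019) and, for functional data, Boniece et al. (2023). Sang and Li (2025) embed each curve with a Gaussian kernel, tune the kernel by the median heuristic, and maximize the norm of the CUSUM of the embedded curves. Following them, we call their estimator FF-dist and that of Aue et al. (2018) FF-mean.

An omnibus method would be expected to pay for its generality when only the mean changes. Yet in the simulations of Sang and Li (2025), FF-dist dated a pure mean break more stably than FF-mean, and they concluded that it is not inferior to the specialized methods. This raises a question: *over all error distributions and all break directions, how much worse than FF-mean can FF-dist be?*

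The classical model for such a result is the bound $0.864$ of Hodges and Lehmann (1956) for the Wilcoxon test. Deb et al. (2021) obtained multivariate versions for optimal transport ranks, over families such as elliptical distributions and distributions with independent components.

For the Gaussian kernel, the closest work we know is Briol et al. (2019, Propositions 3 and 4). They computed the asymptotic variance of the location estimator that minimizes the maximum mean discrepancy (MMD), for isotropic normal data. They found that a bandwidth of the order of the median heuristic keeps this variance bounded as the dimension grows. Ramdas et al. (2014) studied the power of a kernel test against mean shifts in high dimensions, and Garreau et al. (2017) assessed the median heuristic in Gaussian examples. However, all these kernel results concern particular families of distributions. We know of no guarantee for the kernel estimator that is uniform over error distributions.

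We work with i.i.d. errors and a shrinking break, under Assumptions 1 and 2 below, and make three contributions. First, we derive the limiting distribution of FF-dist with the bandwidth estimated from the data. The theorem of Sang and Li (2025) cannot be used here, because one of its assumptions turns out to exclude every mean break with nondegenerate errors. Second, we prove an efficiency bound that depends on neither the distribution nor the dimension. It needs no symmetry, density or independence of scores. Third, we find the exact least efficiency for Gaussian errors, and show that the guarantee does not extend to covariance breaks. Our distribution-free constant is exact for kernels somewhat narrower than that of the median heuristic. For the heuristic itself, we locate it only between $0.156$ and $0.184$.

We write $\stackrel d\to$ for convergence in distribution, and omit the subscripts of norms and inner products when the space is clear. Section 2 describes the model and the estimators. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplementary Material at the end.

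## 2 Problem Setup

### 2.1 Model and estimators

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, such as $L^2[0,1]$. Both estimators are translation invariant, so we take the mean before the break to be zero.

**Assumption 1.** The observations are
$$X_i=\varepsilon_i+\eta_n h\,\mathbb 1(i>k^*),\qquad i=1,\dots,n,$$
where $k^*=\lfloor n\tau^*\rfloor$, $\tau^*\in(0,1)$, $\|h\|=1$, $0<\eta_n\to0$ and $n\eta_n^2\to\infty$. The errors are i.i.d. from a distribution $P$ on $\mathcal H$ with mean zero, $E\|\varepsilon_1\|^2<\infty$ and $v=E\langle h,\varepsilon_1\rangle^2>0$.

Throughout, $\varepsilon$ and $\varepsilon'$ are independent with distribution $P$, and $\Delta=\langle h,\varepsilon-\varepsilon'\rangle$.

**Assumption 2.** The variable $\|\varepsilon-\varepsilon'\|^2$ has a unique median $M_P$, and $M_P>0$.

Let $\kappa(x,y)=\exp(-\gamma\|x-y\|^2)$, with reproducing kernel Hilbert space $\mathfrak M$. The FF-dist estimator $\hat k_n$ is the smallest maximizer of
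$$S_k=\Big\|\sum_{i=1}^k\kappa(X_i,\cdot)-\frac kn\sum_{i=1}^n\kappa(X_i,\cdot)\Big\|_{\mathfrak M}^2 ,$$
computed with the kernel parameter
$$\hat\gamma_n=s\big/\operatorname{median}\{\|X_i-X_j\|^2:i\ne j\}.$$
Here $s>0$ is a constant, and $s=1$ is the median heuristic as used by Sang and Li (2025). The FF-mean estimator $\tilde k_n$ is obtained by putting $X_i$ in place of $\kappa(X_i,\cdot)$.

### 2.2 Mean embedding and its derivative

The mean embedding of $P$ is $\mu=E\kappa(\varepsilon,\cdot)$. Its derivative under a shift along $h$ is the element $\dot\mu=\frac{d}{d\eta}\big|_{\eta=0}E\kappa(\varepsilon+\eta h,\cdot)$ of $\mathfrak M$. Differentiating the kernel gives
$$\dot\mu(x)=2\gamma E\{\langle h,x-\varepsilon\rangle\kappa(x,\varepsilon)\},\qquad \|\dot\mu\|^2=2\gamma E\{(1-2\gamma\Delta^2)\kappa(\varepsilon,\varepsilon')\}.\tag{1}$$
Exchanging $\varepsilon$ and $\varepsilon'$ shows that
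$$E\dot\mu(\varepsilon)=0,\qquad E\{\langle h,\varepsilon\rangle\dot\mu(\varepsilon)\}=\gamma E\{\Delta^2\kappa(\varepsilon,\varepsilon')\}>0.\tag{2}$$
In particular, $\dot\mu\neq0$ and $\dot\mu(\varepsilon)$ has positive variance.

### 2.3 Covariance operator

Let $\Sigma_P$ be the covariance operator of $\kappa(X,\cdot)$ when $X\sim P$. Assumption 3 of Sang and Li (2025), under which their Theorems 3.2–3.4 are stated, requires the distribution to change while $\Sigma_P$ does not. Every mean break has the analogous property for the linear CUSUM. After the embedding, almost no break has it.

**Proposition 2.1.** *Let $P_1\ne P_2$ be Borel probability measures on $\mathcal H$. Then $\Sigma_{P_1}=\Sigma_{P_2}$ if and only if there are two points to which $P_1$ gives masses $p$ and $1-p$, and $P_2$ gives masses $1-p$ and $p$, for some $p\in[0,1]$.*

If $P_2$ is a translate of $P_1$, this forces $P_1$ to be a point mass. The assumption also fails for every break in the three simulation settings of Sang and Li (2025).

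Injectivity of the *uncentered* operator is known; see Bach (2022) and Santoro et al. (2025). Like the latter authors, we argue through a multiplication operator. Makigusa (2020) uses the centered operator for two-sample testing.

## 3 Relative Efficiency and Theoretical Results

Let $W$ be a two-sided standard Brownian motion. Put $q(x)=(1-\tau^*)|x|$ for $x<0$ and $q(x)=\tau^*x$ for $x\ge0$. Let $\Lambda$ be the almost surely unique maximizer of $W(x)-q(x)$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $\gamma=s/M_P$. Then*
$$\eta_n^2(\tilde k_n-k^*)\stackrel d\to v\Lambda,\qquad \eta_n^2(\hat k_n-k^*)\stackrel d\to V_\gamma\Lambda,\qquad V_\gamma=\frac{E\dot\mu(\varepsilon)^2}{\|\dot\mu\|^4}.$$

The first limit is due to Aue et al. (2018). The second has the form stated in Theorem 3.4 of Sang and Li (2025). Their formula is therefore correct for mean breaks, although their assumption fails, and it remains correct when the bandwidth is estimated.

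The two limits differ only in scale. For any $\gamma>0$, we define the efficiency of FF-dist relative to FF-mean by
$$\operatorname{eff}_\gamma(P,h)=v/V_\gamma .$$
Every quantile of the limiting error of FF-dist is that of FF-mean divided by $\operatorname{eff}_\gamma(P,h)$, whatever the value of $\tau^*$. The next theorem bounds the efficiency for an arbitrary bandwidth.

**Theorem 3.2.** *For every $\gamma>0$ and every $(P,h)$ as in Assumption 1,*
$$\operatorname{eff}_\gamma(P,h)\ \ge\ E\{(1-\gamma\Delta^2)\kappa(\varepsilon,\varepsilon')\}\ >\ \tfrac12E\kappa(\varepsilon,\varepsilon').$$

**Remark 1.** The last expression is half the expected off-diagonal entry of the Gram matrix of the errors. The kernel estimator can thus be very inefficient only if most entries of that matrix are close to zero. The median heuristic prevents this, because it makes at least half of the entries $e^{-1}$ or larger.

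This already gives the bound $1/(4e)$ for the median heuristic. To improve it, let $\mathcal E(s)$ be the infimum of $\operatorname{eff}_{s/M_P}(P,h)$ over all $(P,h)$ satisfying Assumptions 1 and 2, and put
$$\Theta(c)=\max\Big\{1,\ \frac{16\,(12/5+c+c^2)^3}{243\,(1+c)}\Big\}.$$

**Theorem 3.3.** *For every $s>0$,*
$$\frac{e^{-s}}{2\,\Theta(e^{-s})}\le\mathcal E(s)\le\frac{e^{-s}}2 .$$
*In particular,*

*(i) $0.156<\mathcal E(1)\le1/(2e)$;*

*(ii) $\mathcal E(s)=e^{-s}/2$ for every $s\ge7/4$.*

**Remark 2.** The distributions that approach the upper bound are very irregular. About 71% of the curves are almost all equidistant from one another, and about 29% are far from all others. A rare group at the center carries all the variation in the direction $h$.

For Gaussian errors the loss is much smaller, and we can determine it exactly. Let $(e_j)$ be an orthonormal eigenbasis of the covariance operator of $\varepsilon$, with eigenvalues $\lambda_j$, of which $\lambda_1$ is the largest. Put
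$$h_j=\langle h,e_j\rangle,\qquad u_j=2\gamma\lambda_j,\qquad y_j=\frac1{1+2u_j},\qquad \rho(u)=\frac{(1+u)(1+3u)}{(1+2u)^2}.$$
Let $m_0=0.4549\ldots$ be the median of the $\chi^2_1$ distribution.

**Theorem 3.4.** *Let $(P,h)$ be as in Assumption 1, with $P$ Gaussian.*

*(i) For every $\gamma>0$,*
$$\operatorname{eff}_\gamma(P,h)=\prod_j\rho(u_j)^{1/2}\cdot\frac{\big(\sum_jh_j^2u_j\big)\big(\sum_jh_j^2y_j\big)^2}{\sum_jh_j^2u_jy_j^2/\rho(u_j)} .\tag{3}$$

*(ii) If $\gamma=1/M_P$, then*
$$\operatorname{eff}_\gamma(P,h)\ge\Big\{1-\frac1{(2+m_0)^2}\Big\}^{3/2}=0.7617\ldots,$$
*with equality when the covariance has rank one and $h=e_1$.*

Under the median heuristic, the limiting dating error of FF-dist is therefore at most $1.32$ times that of FF-mean for Gaussian errors. It is at most $6.42$ times that of FF-mean for any errors satisfying our assumptions.

**Remark 3.** The quantity $V_\gamma$ is also the sandwich variance of the minimum MMD estimator of $\eta$ in the model $\varepsilon+\eta h$. Whenever Theorem 2 of Briol et al. (2019) applies to that model, Theorems 3.2–3.4 bound the efficiency of their estimator relative to $\langle h,\bar X\rangle$. For isotropic normal errors, (3) reduces to their Proposition 3.

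## 4 Examples

### 4.1 Breaks in the mean

Formula (3) shows how the kernel estimator can do better than the linear one. Apart from the factors $\rho(u_j)$, it is the efficiency of a linear CUSUM that projects on $\sum_jy_jh_je_j$ instead of $h$. The kernel thus acts as a ridge weighting that discounts the directions of large variance. The factors $\rho(u_j)$ are the cost of its nonlinearity.

In Setting 1 of Sang and Li (2025), $\lambda_j=1/j$ and $h_j^2=1/21$ for $j\le21$. If, for ease of calculation, the median of $\|\varepsilon-\varepsilon'\|^2$ is replaced by its mean, (3) gives about $1.17$. This is consistent with the advantage that they observed. The gain can be far larger. For a rank-one covariance, $\gamma=1/M_P$ and $h_1\to0$, the efficiency tends to $\rho(1/m_0)^{3/2}(1+2/m_0)^2>22$.

The bandwidth must adapt to $P$ for any guarantee to hold. If $\gamma$ is fixed, there are $d$ equal nonzero eigenvalues and $h=e_1$, then (3) equals $\rho(u_1)^{1+d/2}$. This tends to zero as $d\to\infty$ with $u_1$ fixed.

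### 4.2 Breaks in the covariance

Sang and Li (2025) also compared FF-dist with the covariance method of Horváth et al. (2022). Let $\check k_n$ maximize the Hilbert–Schmidt norm of the CUSUM of $X_i\otimes X_i$. This is the unweighted version of that method for a known zero mean.

**Proposition 4.1.** *Let $k^*$ and $\eta_n$ be as in Assumption 1, let $e_1,e_2$ be orthonormal, and let $b>0$. Suppose that*
$$X_i=\xi_{i1}e_1+b\{1+\eta_n\mathbb 1(i>k^*)\}\xi_{i2}e_2,$$
*with independent standard normal $\xi_{ij}$, and take $s=1$. Then*
$$\eta_n^2(\check k_n-k^*)\stackrel d\to\Lambda/2,\qquad \eta_n^2(\hat k_n-k^*)\stackrel d\to V(b)\Lambda,$$
*where $V(b)\to\infty$ as $b\to0$.*

For covariance breaks, then, the least efficiency is zero even for Gaussian data.

## 5 Conclusion

For independent functional data with a small mean break, the median heuristic guarantees that the kernel estimator loses at most a constant factor in dating accuracy. The factor depends on neither the error distribution nor the direction of the break, and it is below $1.32$ for Gaussian errors. For covariance breaks there is no such factor.

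We have not closed the gap in Theorem 3.3(i). Part (ii) suggests that $\mathcal E(1)=1/(2e)$, but we have no proof. Breaks of fixed size and serially dependent errors are not covered by our results.

## Supplementary Material

### S1 Proof of Proposition 2.1

Let $\bar P=(P_1+P_2)/2$ and $w=d(P_1-P_2)/d\bar P$. Let $L^2_0$ be the mean-zero subspace of $L^2(\bar P)$. Then $w$ is a bounded nonzero element of $L_0^2$. For $f,g\in\mathfrak M$, expanding both sides gives
$$\operatorname{cov}_{P_1}(f,g)-\operatorname{cov}_{P_2}(f,g)=\int(f-\bar Pf)(g-\bar Pg)\,w\,d\bar P .$$

The Gaussian mean embedding is injective on the Borel probability measures on $\mathcal H$ (Wynne and Duncan, 2022, Theorem 3). It follows that the functions $f-\bar Pf$ are dense in $L_0^2$. Indeed, if $\phi\in L^2_0$ is orthogonal to all of them, then $\phi_+\bar P$ and $\phi_-\bar P$ have the same mass and the same embedding, so $\phi=0$.

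Suppose that $\Sigma_{P_1}=\Sigma_{P_2}$. For every $\phi\in L_0^2$, the product $\phi w$ is then orthogonal to $L_0^2$, and hence is constant. Taking $\phi=w$ shows that $w^2$ is a positive constant. Every $\phi\in L^2_0$ is therefore a multiple of $w$.

Thus $L^2(\bar P)$ has dimension two, and $\bar P$ is supported on two points. Since $|w|$ is constant and $w$ has mean zero, each point has mass $1/2$. This gives the stated form. Conversely, for such a pair on $\{x,y\}$, both operators equal $p(1-p)\{\kappa(x,\cdot)-\kappa(y,\cdot)\}^{\otimes2}$. ∎

### S2 Proof of Theorem 3.1

We follow the usual argmax argument, as in Aue et al. (2018). To allow an estimated bandwidth, we treat each embedded curve as a function of the bandwidth.

Let $\mathcal K$ be a separable Hilbert space, and let $I$ be a compact interval with an interior point $r_0$. Let $\mathcal W$ be the Sobolev space $H^1(I;\mathcal K)$. It is a Hilbert space, and its elements satisfy
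$$\sup_r\|w(r)\|\le C\|w\|_{\mathcal W},\qquad \|w(r)-w(r')\|\le|r-r'|^{1/2}\|w\|_{\mathcal W}.\tag{4}$$

**Lemma S1.** *Let $k^*$ and $\eta_n$ be as in Assumption 1. Let $Y_{n1},\dots,Y_{nn}$ be independent random elements of $\mathcal W$, the first $k^*$ distributed as $Y$ and the others as $Y_n$. Suppose that*

*(a) $E\|Y\|_{\mathcal W}^2+\sup_nE\|Y_n\|^2_{\mathcal W}<\infty$ and $E\|Y_n(r_0)-Y(r_0)\|^2\to0$;*

*(b) $\eta_n^{-1}E\{Y_n(r)-Y(r)\}\to d(r)$ uniformly on $I$;*

*(c) $\sigma^2=\operatorname{var}\langle d_0,Y(r_0)\rangle>0$, where $d_0=d(r_0)$.*

*Let $\hat r_n\to r_0$ in probability, and let $\hat k$ maximize the squared norm $S_k$ of the CUSUM of the $Y_{ni}(\hat r_n)$. Then $\eta_n^2(\hat k-k^*)\stackrel d\to\sigma^2\|d_0\|^{-4}\Lambda$.*

*Proof.* Let $Z_k\in\mathcal W$ be the CUSUM of the centered elements $Y_{ni}-EY_{ni}$. Let $d_n$ be the function $\eta_n^{-1}E(Y_n-Y)$ evaluated at $\hat r_n$. By (b), $d$ is continuous and $d_n\to d_0$ in probability.

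The CUSUM of the $Y_{ni}(\hat r_n)$ equals $Z_k(\hat r_n)-a_k\eta_nd_n$, where $a_k=\min(k,k^*)-kk^*/n$. The difference $b_k=a_{k^*}-a_k$ equals $(1-k^*/n)|k-k^*|$ for $k<k^*$, and $(k^*/n)|k-k^*|$ otherwise. Factoring a difference of squares gives
$$\frac{S_k-S_{k^*}}{a_k+a_{k^*}}=-\big\langle\eta_n(Z_k-Z_{k^*})(\hat r_n)+\eta_n^2b_kd_n,\ d_{nk}\big\rangle,\qquad d_{nk}=d_n-\frac{(Z_k+Z_{k^*})(\hat r_n)}{\eta_n(a_k+a_{k^*})}.\tag{5}$$

Squared norms of centered partial sums in a Hilbert space form a submartingale, so the Kolmogorov and Hájek–Rényi inequalities apply in $\mathcal W$. The former gives $\max_k\|Z_k\|_{\mathcal W}=O_P(\sqrt n)$. Since $a_{k^*}$ has order $n$ and $n\eta_n^2\to\infty$, we obtain $\max_k\|d_{nk}-d_0\|=o_P(1)$. The latter, applied on each side of $k^*$, gives for all $x,L>0$
$$\Pr\Big\{\max_{|k-k^*|\ge L/\eta_n^2}\frac{\|Z_k-Z_{k^*}\|_{\mathcal W}}{\eta_n|k-k^*|}>x\Big\}\le\frac{C}{Lx^2}+o(1).$$
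Take $x$ small and fixed. With probability at least $1-C'/L-o(1)$, expression (5) is then negative for all $|k-k^*|\ge L/\eta_n^2$. Hence $\eta_n^2(\hat k-k^*)$ is tight.

Now let $k=k^*+\lfloor x/\eta_n^2\rfloor$ with $|x|\le L$. Uniformly in $x$, we have $\eta_n\|Z_k-Z_{k^*}\|_{\mathcal W}=O_P(1)$, $\eta_n^2b_k\to q(x)$ and $a_k/a_{k^*}\to1$. By (4), replacing $\hat r_n,d_n,d_{nk}$ in (5) by $r_0,d_0,d_0$ causes a uniform error of $o_P(1)$. The full-sample sum in $Z_k-Z_{k^*}$ contributes only $O_P\{(n\eta_n^2)^{-1/2}\}$.

By (a), the variables $\langle d_0,Y_n(r_0)\rangle$ have variances tending to $\sigma^2$ and satisfy the Lindeberg condition. The invariance principle, applied to the two independent sides of $k^*$, shows that $(S_k-S_{k^*})/(2a_{k^*})$ converges weakly to $\sigma W(x)-\|d_0\|^2q(x)$ in the uniform norm on $[-L,L]$.

Weak convergence on compact sets, tightness of the maximizers, and a continuous limit with a unique maximizer imply convergence of the maximizers (van der Vaart and Wellner, 1996, Theorem 3.2.2). Brownian scaling completes the proof. ∎

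For FF-mean, apply the lemma to the constant functions $Y_{ni}=X_i$. Then $d_0=h$ and $\sigma^2=v$.

For FF-dist, let $\psi(x)=\exp(-\|x-\cdot\|^2)$ be the feature map with $\gamma=1$. The curve $z\mapsto\psi(x+zy)$ has Gram function $\exp\{-(z-z')^2\|y\|^2\}$. It is therefore smooth, and its first two derivatives have norms $\sqrt2\|y\|$ and $\sqrt{12}\|y\|^2$.

Put $Y_{ni}(r)=\psi(rX_i)$, $\hat r_n=\hat\gamma_n^{1/2}$ and $r_0=\gamma^{1/2}$. This reproduces the statistic $S_k$ of Section 2. Condition (a) holds because $\|Y_{ni}\|^2_{\mathcal W}=|I|(1+2\|X_i\|^2)$ and $\psi$ is Lipschitz. Condition (b) follows from Taylor's formula. Moreover, $\langle d_0,\psi(r_0x)\rangle=\dot\mu(x)$ and $\|d_0\|=\|\dot\mu\|$, so (c) follows from (2).

Finally, $\|X_i-X_j\|$ and $\|\varepsilon_i-\varepsilon_j\|$ differ by at most $\eta_n$. The law of large numbers for U-statistics and Assumption 2 then give $\hat\gamma_n\to\gamma$ in probability. ∎

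### S3 Proof of Theorem 3.2

By (1), replacing $\varepsilon$ by $\sqrt\gamma\,\varepsilon$ reduces the problem to $\gamma=1$. Inside expectations, functions are evaluated at $\varepsilon$, primed functions at $\varepsilon'$, and $\kappa$ at $(\varepsilon,\varepsilon')$. Put $T(x)=\langle h,x\rangle$, $g=\dot\mu/2$, and
$$K=E\kappa=\|\mu\|^2,\quad A=\tfrac12E\Delta^2\kappa,\quad N=2\|g\|^2,\quad D=Eg^2,\quad G=E(g^2/\mu).$$
By (1) and (2), these numbers are positive, and
$$K=N+4A,\qquad A=E(Tg),\qquad \operatorname{eff}=vN^2/D .$$
The Cauchy–Schwarz inequality gives $g(x)^2\le\mu(x)E[\{T(x)-T(\varepsilon)\}^2\kappa(x,\varepsilon)]$. Hence $G\le2A<\infty$.

*Step 1: a bound on $G$.* Let $\phi=g/\mu$ and $Q=E\phi\phi'\kappa$. The expectation exists because $E\phi^2\kappa=G$. By symmetry,
$$G=E\phi g=\tfrac12E(\phi-\phi')\Delta\kappa,\qquad \tfrac12E(\phi-\phi')^2\kappa=G-Q.$$
The Cauchy–Schwarz inequality therefore yields $G^2\le A(G-Q)$.

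For a bounded function $\chi$, the reproducing property gives
$$(E\chi g)^2=\langle E\{\chi(\varepsilon)\kappa(\varepsilon,\cdot)\},g\rangle^2\le\|g\|^2E\chi\chi'\kappa.$$
Apply this to truncations of $\phi$. Dominated convergence gives $G^2\le QN/2$. Adding the bounds $G^2/A\le G-Q$ and $2G^2/N\le Q$ eliminates $Q$:
$$\frac1A+\frac2N\le\frac1G.\tag{6}$$

*Step 2: reduction to two numbers.* Define
$$a=\frac{D}{G\sqrt K},\qquad t=\frac{2D}{N\sqrt K},\qquad \ell=\frac ta=\frac{2G}N .$$
By (6), $\ell\le2A/(N+2A)<1$. Since $A^2\le vD$, we have $\sqrt{\operatorname{eff}}\ge NA/D$. Using $K=N+4A$ and then (6),
$$\frac K{\sqrt{\operatorname{eff}}}\le D\Big(\frac1A+\frac4N\Big)\le D\Big(\frac1G+\frac2N\Big)=\sqrt K\,(a+t).$$
That is,
$$\operatorname{eff}\ge K/(a+t)^2.\tag{7}$$

*Step 3: the embedded curves lie on the unit sphere.* Since $\langle\mu,g\rangle=Eg=0$, the functions $\alpha=\mu/\|\mu\|$ and $\beta=g/\|g\|$ are orthonormal in $\mathfrak M$. Bessel's inequality for the unit vector $\kappa(x,\cdot)$ gives $\alpha(x)^2+\beta(x)^2\le1$. Also $\alpha>0$ everywhere.

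For the finite measure $\nu=P/\sqrt K$,
$$\int\alpha\,d\nu=1,\qquad\int\beta^2d\nu=t,\qquad\int\frac{\beta^2}\alpha\,d\nu=\ell .$$
Thus $d\omega=\beta^2(\ell\alpha)^{-1}d\nu$ is a probability measure under which $\alpha$ has mean $a$. Under $\omega$ we have $\beta\neq0$, hence $\alpha<1$, and so $a<1$.

For $p\in\{1,3\}$, the function $x^{p+1}/(1-x^2)$ is convex on $[0,1)$. By Jensen's inequality,
$$\int\alpha^pd\nu\ge\int_{\beta\ne0}\frac{\alpha^p\beta^2}{1-\alpha^2}\,d\nu=\ell\int\frac{\alpha^{p+1}}{1-\alpha^2}\,d\omega\ge\frac{t\,a^p}{1-a^2}.\tag{8}$$
The case $p=1$ says that $a(a+t)\le1$. Consequently,
$$(a+t)^2=(1+\ell)\,a(a+t)\le1+\ell\le\frac K{N+2A}.$$
By (7), $\operatorname{eff}\ge N+2A$. Finally, $N+2A=K-2A=E(1-\Delta^2)\kappa$, and this equals $(K+N)/2>K/2$. ∎

### S4 Proof of Theorem 3.3

We keep the notation of Section S3 and put $f=a+t$. The idea is that $f>1$ forces many kernel values to be large, so that $K$ exceeds what the median alone requires. To make this precise, we majorize an indicator by a polynomial in the kernel and use positive definiteness, in the spirit of Delsarte et al. (1977). We first need an elementary inequality.

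**Lemma S2.** *Let $0<t\le a<1$, $f=a+t\ge1$ and $z=a^2/(1-a^2)$. Then*
$$t^2a^2(3+z^2)\ge\tfrac32f-\tfrac75.$$

*Proof.* Suppose first that $a\le3/5$. Since $a\ge1/2$, we have $3+z^2\ge28/9$. On $[0,3/5]^2$, both partial derivatives of $\frac{28}9a^2t^2-\frac32(a+t)$ are at most $1.344-1.5<0$. Its minimum there is its value at $(3/5,3/5)$, which is $-1.3968>-7/5$.

Next let $3/5\le a\le7/8$. Since $3+z^2\ge2(1+z)$ and $a^2(1+z)=z$, the left side is at least
$$2zt^2\ge\frac32t-\frac9{32z}.$$
It suffices to show that $\frac32a+\frac9{32}(a^{-2}-1)\le\frac75$. This function of $a$ is convex. It equals $7/5$ at $a=3/5$ and is below $1.399$ at $a=7/8$.

Finally let $a\ge7/8$. We have $(3+z^2)(1-a^2)^2=3(1-a^2)^2+a^4\ge3/4$. Also $a/(1+a)\ge7/15$, and $t/(1-a)=1+(f-1)/(1-a)\ge1+8(f-1)$. The left side is therefore at least
$$\tfrac34\big(\tfrac7{15}\big)^2\{1+16(f-1)\}\ge\tfrac1{10}+\tfrac32(f-1)=\tfrac32f-\tfrac75.\qquad∎$$

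*Lower bound.* Let
$$J=\frac{E\kappa^3}K=\Big\|\int\kappa(x,\cdot)^{\otimes3}d\nu(x)\Big\|^2 .$$
The tensor $\alpha^{\otimes3}$ and the three arrangements of $\alpha\otimes\beta\otimes\beta$ are orthonormal. Moreover, $\int\alpha\beta^2d\nu=\ell\int\alpha^2d\omega\ge ta$. Bessel's inequality and (8) with $p=3$ give
$$J\ge\Big(\int\alpha^3d\nu\Big)^2+3\Big(\int\alpha\beta^2d\nu\Big)^2\ge t^2a^2(z^2+3).\tag{9}$$

We claim that, for every $c\in(0,1)$,
$$c\Pr(\kappa\ge c)\le\Theta(c)\operatorname{eff}.\tag{10}$$
If $f\le1$, this follows from (7) and Markov's inequality. Suppose that $f>1$. For $x\in[0,1]$,
$$c\,\mathbb 1(x\ge c)\le x-\frac{x(x^2-c^2)}{1+c}.$$
Indeed, the right side is nonnegative for $x<c$. For $x\ge c$, it exceeds $c$ by $(x-c)\{1-x(x+c)/(1+c)\}\ge0$. Put $x=\kappa$ and take expectations. With $B=12/5+c+c^2$, inequality (9) and Lemma S2 give
$$0\le c\Pr(\kappa\ge c)\le K\,\frac{1+c+c^2-J}{1+c}\le K\,\frac{B-\frac32f}{1+c}.$$
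By (7), $K\le f^2\operatorname{eff}$. The maximum of $f^2(B-\frac32f)$ over $f>0$ is $16B^3/243$, attained at $f=4B/9$. This proves (10).

When $\gamma=s/M_P$, we have $\Pr(\kappa\ge e^{-s})\ge1/2$. Taking $c=e^{-s}$ in (10) gives the lower bound.

*Upper bound.* Let $h,e_1,e_2,\dots$ be orthonormal, and fix $m\in(2^{-1/2},1)$. For a large integer $d$, let $P$ put

- mass $m$ uniformly on $\{\pm e_j/\sqrt2:j\le d\}$;
- mass $1/d$ uniformly on $\{\pm h/d\}$;
- the remaining mass uniformly on $\{\pm d\,e_j:j\le d\}$.

Then $\|\varepsilon-\varepsilon'\|^2=1$ with probability at least $m^2(1-1/d)>1/2$. Hence Assumption 2 holds with $M_P=1$, and $\gamma=s$. Also $v=d^{-3}$.

Let $g=\dot\mu/(2s)$. By (1) and symmetry, $g$ vanishes at every point orthogonal to $h$. As $d\to\infty$,
$$g(\pm h/d)=\pm d^{-1}\{me^{-s/2}+o(1)\},\qquad E(1-2s\Delta^2)\kappa\to m^2e^{-s}.$$
Thus $Eg^2=d^{-3}\{m^2e^{-s}+o(1)\}$, and
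$$\operatorname{eff}=\frac{v\,\{E(1-2s\Delta^2)\kappa\}^2}{Eg^2}\to m^2e^{-s}.$$
Letting $m\downarrow2^{-1/2}$ gives $\mathcal E(s)\le e^{-s}/2$.

*Numerical values.* We have $\Theta(e^{-1})<1.178$ and $1/(2e\cdot1.178)>0.156$, which proves (i). The function $16B^3/\{243(1+c)\}$ increases in $c$, because $3(1+2c)(1+c)>B$. It is below $0.995$ at $c=0.18$, and $e^{-7/4}<0.18$. Hence $\Theta(e^{-s})=1$ for $s\ge7/4$, which proves (ii). ∎

### S5 Proof of Theorem 3.4

(i) Write $x_j=\langle x,e_j\rangle$. Gaussian integration gives
$$\mu(x)=\prod_j(1+u_j)^{-1/2}\exp\Big(-\gamma\sum_j\frac{x_j^2}{1+u_j}\Big),\qquad \dot\mu(x)=2\gamma\mu(x)\sum_j\frac{h_jx_j}{1+u_j}.$$
The products here and below converge because $\sum_ju_j<\infty$.

When $P$ is reweighted by $\mu^2$, the coordinates remain independent centered normal variables, with variances $\lambda_j(1+u_j)/(1+3u_j)$. When the law of $\varepsilon-\varepsilon'$ is reweighted by $\kappa$, the variances become $2\lambda_jy_j$. By (1),
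$$E\dot\mu^2=4\gamma^2\prod_j\{(1+u_j)(1+3u_j)\}^{-1/2}\sum_j\frac{h_j^2\lambda_j}{(1+u_j)(1+3u_j)},$$
$$\|\dot\mu\|^2=2\gamma\prod_jy_j^{1/2}\sum_jh_j^2y_j .$$
Together with $v=\sum_jh_j^2\lambda_j$, these give (3).

(ii) As a function of $u$, $y=1/(1+2u)$ decreases and $uy$ increases. Two applications of Chebyshev's association inequality, with weights $h_j^2$, give
$$\sum h_j^2u_jy_j^2\le\Big(\sum h_j^2u_jy_j\Big)\Big(\sum h_j^2y_j\Big)\le\Big(\sum h_j^2u_j\Big)\Big(\sum h_j^2y_j\Big)^2 .$$
Since $\rho(u)=1-u^2/(1+2u)^2$ decreases, (3) yields $\operatorname{eff}\ge e^{-\Psi/2}$, where
$$\Psi=3H(u_1)+\sum_{j\ge2}H(u_j),\qquad H(u)=-\log\rho(u)\le\frac{u^2}{(1+u)(1+3u)} .$$
Let $u_0=1/m_0\in(2,8/3)$. The asserted bound is $\rho(u_0)^{3/2}$, so we must show that $\Psi\le3H(u_0)$. The choice $\gamma=1/M_P$ means that $\sum_ju_j\xi_j^2$ has median $1$, where the $\xi_j$ are independent standard normal variables.

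*Case $u_1\le1/2$.* Let $U=\sum_ju_j$. A mean and a median differ by at most one standard deviation, so $U-1\le\sqrt{2u_1U}\le\sqrt U$. Hence $U<2.62$. For $u\le1/2$ we have $H(u)\le2u/15$, because $(2u-1)(3u-2)\ge0$. Therefore
$$\Psi\le\tfrac2{15}(2u_1+U)<0.49<3\log\tfrac{25}{21}=3H(2)<3H(u_0).$$

*Case $u_1>1/2$.* Let $F$ be the $\chi_1^2$ distribution function. The density of $\log\xi_1^2$ is log-concave, so $x\mapsto\log F(e^x)$ is concave. Its tangent at $\log m_0$ gives
$$F(x)\le\tfrac12(u_0x)^\theta\quad(x\ge0),\qquad\theta=m_0F'(m_0)/F(m_0).$$
Here $0<\theta\le1/2$, because $F(x)/\sqrt x$ decreases.

Let $R=\sum_{j\ge2}u_j\xi_j^2$. Using $(1-R)_+\le e^{-R}$,
$$\frac12=EF\Big(\frac{(1-R)_+}{u_1}\Big)\le\frac12\Big(\frac{u_0}{u_1}\Big)^\theta\prod_{j\ge2}(1+2\theta u_j)^{-1/2}.$$
Taking logarithms and using $2\theta\le1$,
$$\log\frac{u_0}{u_1}\ge\sum_{j\ge2}\frac{\log(1+2\theta u_j)}{2\theta}\ge\sum_{j\ge2}\log(1+u_j)\ge\sum_{j\ge2}\frac{2u_j}{2+u_j}\ge5\sum_{j\ge2}H(u_j).$$
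The last step follows from the upper bound on $H$ and $u^2-2u+2>0$. In particular, $u_1\le u_0$.

For $1/2\le u\le8/3$ we have $(2u-1)(3u^2-8u-1)\le0$, which is equivalent to
$$3uH'(u)=\frac{6u^2}{(1+u)(1+2u)(1+3u)}\ge\frac15 .$$
Dividing by $u$ and integrating from $u_1$ to $u_0$,
$$3H(u_0)-3H(u_1)\ge\tfrac15\log(u_0/u_1)\ge\sum_{j\ge2}H(u_j).$$
This is the required inequality.

For a rank-one covariance, $u_1=u_0$. With $h=e_1$, formula (3) then equals $\rho(u_0)^{3/2}$. ∎

### S6 Proof of Proposition 4.1

For $\check k_n$, apply Lemma S1 to the constant functions $X_i\otimes X_i$. Here $d_0=2b^2e_2\otimes e_2$, so $\sigma^2=8b^8$ and $\|d_0\|^4=16b^8$.

For $\hat k_n$, let $\varepsilon_i=\xi_{i1}e_1+b\xi_{i2}e_2$, with distribution $P$. Conditions (a) and (b) of Lemma S1 hold as in Section S2, with $b\xi_{i2}e_2$ in place of $h$. The distances $\|X_i-X_j\|$ and $\|\varepsilon_i-\varepsilon_j\|$ differ by at most $\eta_nb(|\xi_{i2}|+|\xi_{j2}|)$. This exceeds any fixed level for only an $o_P(1)$ fraction of the pairs, so $\hat\gamma_n\to\gamma=1/M_P$ in probability.

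Put $u=2\gamma b^2$, and let $\mu_\eta$ be the mean embedding when $b$ is replaced by $b(1+\eta)$. Then $d_0$ corresponds to the derivative of $\mu_\eta$ at $\eta=0$. The formula for $\mu$ in Section S5 gives
$$d_0(x)=-\frac u{1+u}\Big(1-\frac{2\gamma x_2^2}{1+u}\Big)\mu(x),$$
so condition (c) holds. Also,
$$\langle\mu_\eta,\mu_{\eta'}\rangle=(1+4\gamma)^{-1/2}\{1+u(1+\eta)^2+u(1+\eta')^2\}^{-1/2}.$$
Its mixed derivative at zero is $\|d_0\|^2$, and is at most $3u^2$.

As $b\to0$, we have $\gamma\to1/(2m_0)$ and $u\to0$. The variable $d_0(\varepsilon)/u$ converges in $L^2$ to a nonconstant function of the first score. Hence $\operatorname{var}d_0(\varepsilon)\ge c_0u^2$ for some $c_0>0$ and all small $b$. It follows that
$$V(b)=\frac{\operatorname{var}d_0(\varepsilon)}{\|d_0\|^4}\ge\frac{c_0}{9u^2}\to\infty.\qquad∎$$
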